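# HOW LARGE INTEGER COSTS MUST BE IN THE TRANSPORTATION PROBLEM AND THE SHORTEST PATH PROBLEM

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Matching upper and lower bounds are given for the following question. A network with $n$ nodes and $m$ arcs carries positive real costs. We wish to replace them once and for all by positive integers, so that the optimal solutions stay the same whatever shipments are later required. How many binary digits can the largest integer need?

Fujisawa [1] proves the convergence of his primal-dual method by means of integrality. He closes by remarking that rational data may be multiplied up to integers, and that the method also finds paths of minimum cost. We determine the worst-case price of assuming integral costs in both problems. Logarithms are to the base 2.

* For the transportation problem the answer is $(\tfrac12+o(1))\,m\log n$ digits, provided $m/n\to\infty$. The lower bound needs neither capacities nor intermediate nodes. For the $n\times n$ Hitchcock problem the answer is $(\tfrac12+o(1))\,n^2\log n$.
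* If only the shortest paths are to be kept, the answer is $\Theta(m\log(2n^2/m))$ digits for $n\le m\le n^2$. This holds for directed, undirected and acyclic networks alike.

None of the lower bounds depends on ties between solutions.

Frank and Tardos [2] compute suitable integers of $O(m^3)$ digits in polynomial time. The existence of integers of $O(m\log n)$ digits follows from a determinant argument long used for threshold functions [3]. For threshold functions that argument was shown to be sharp by Håstad [4] and by Alon and Vũ [5], using Hadamard matrices. Their examples, written as a chain of parallel routes, give a lower bound of $\Omega(n\log n)$ digits for flows. This encoding spends new nodes on every variable.

The closest earlier work on paths is that of Bernstein, Bodwin and Wein [6]. They showed that keeping the shortest paths of a directed or undirected network may force a ratio $2^{\Omega(n)}$ between the largest and the smallest cost. They also showed that real costs of ratio $O(n)$ suffice for acyclic networks. We raise their lower bound to the correct value $2^{\Theta(n^2)}$, and to $2^{\Theta(n\log n)}$ already for $O(n)$ arcs. We also show that acyclic networks lose their advantage when the costs must be integers.

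## FORMULATION OF THE PROBLEM

A *network* is a finite graph, directed unless otherwise stated, with no loops and at most one arc from any node to any other. It is a *Hitchcock network* if its nodes are divided into sources and sinks and every arc leads from a source to a sink. A *cost vector* $d$ assigns a positive real number to each arc. The transportation problem is to minimize $d\cdot x$ subject to

$$\sum_j (x_{ij}-x_{ji})=a_i,\qquad 0\le x_{ij}\le c_{ij}. \tag{1}$$

Two cost vectors on the same network will be called

* *flow-equivalent* if they have the same optimal flows for all $a$ and $c$;
* *supply-equivalent* if they have the same optimal flows for all $a$ when every $c_{ij}=\infty$;
* *path-equivalent* if they have the same shortest paths between every two nodes.

Each condition implies the next. A cost vector is *nondegenerate* if $d\cdot z\ne0$ for every nonzero vector $z$ with entries $0,\pm1$. Optimal flows and shortest paths are then unique.

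**Theorem 1.** (a) On a network with $\nu$ nodes and $m$ arcs, every cost vector is flow-equivalent to an integral one with entries at most $m\,\nu^{m/2}$.

(b) Let $m=m(n)\le n^2$ and $m/n\to\infty$. There is a Hitchcock network with at most $n$ sources, $n$ sinks and $m$ arcs, and a nondegenerate cost vector on it, such that every supply-equivalent integral cost vector has an entry at least

$$n^{(1/2-o(1))m}.$$

The same is true of a suitable directed network with at most $n$ nodes in all and at most $m$ arcs.

**Theorem 2.** There is a constant $\gamma>0$ such that the following holds for all large $n$ and all $m$ with $n\le m\le n^2$. Every network in the statement has at most $n$ nodes and at most $m$ arcs.

(a) On a directed or undirected network, every cost vector is path-equivalent to an integral one with entries at most $m(81n^2/m)^{2m}$.

(b) There is an acyclic network with a nondegenerate cost vector such that every path-equivalent integral cost vector has an entry at least $(2n^2/m)^{\gamma m}$.

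(c) There are a directed network and an undirected network, each with a nondegenerate cost vector, such that every path-equivalent real cost vector $d'$ satisfies

$$\max d'/\min d'\ge(2n^2/m)^{\gamma m}.$$

Missing arcs may be added at a sufficiently high cost without affecting the lower bounds. Thus the case $m=n^2$ covers complete networks and full cost matrices.

We identify a path with its incidence vector. A *cycle* is a cycle of the underlying graph with a sense of traversal. We identify it with the vector having $+1$ on its forward arcs and $-1$ on its backward arcs.

## UPPER BOUNDS

**Lemma 1.** Let $Z$ be an integral matrix with at most $m$ columns, all of whose minors have absolute value at most $\Delta$, where $\Delta\ge1$. For every cost vector $d$ there is an integral cost vector $d'$, with entries at most $m\Delta$, such that $Zd'$ and $Zd$ have the same signs.

*Proof.* Impose $d'\ge1$. For each row $z$ impose $z\cdot d'\ge1$, $z\cdot d'=0$ or $z\cdot d'\le-1$, according to the sign of $z\cdot d$. A large multiple of $d$ satisfies these conditions, so they define a polyhedron with a vertex. The vertex solves a nonsingular square system whose rows are unit vectors or rows of $Z$, with right-hand sides $0,\pm1$. Multiply the vertex by the absolute value of the determinant and apply Cramer's rule. (Q.E.D.)

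A feasible flow is optimal exactly when no cycle along which it can be changed has negative cost. Hence cost vectors giving the same sign to every cycle are flow-equivalent. A cycle has Euclidean length at most $\sqrt\nu$, so Hadamard's inequality allows $\Delta=\nu^{m/2}$. This proves Theorem 1(a).

For paths we improve the estimate by choosing random hubs, a device familiar from [7].

**Lemma 2.** Theorem 2(a) holds.

*Proof.* Break ties by a small perturbation. This selects a shortest path $Q_{uv}$ whenever $v$ is reachable from $u$, in such a way that subpaths of selected paths are selected. Let $Z$ have the rows

$$Q_{uv}+e-Q_{uw}\qquad(e\text{ an arc from }v\text{ to }w). \tag{2}$$

If $Zd'$ has the signs of $Zd$, then $d'\cdot Q_{uv}$ is the $d'$-distance from $u$ to $v$, and the same arcs are tight for these distances as under $d$. Hence $d'$ is path-equivalent to $d$. It remains to bound the determinant of a square submatrix of $Z$.

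Make each node a hub independently with probability $p=\sqrt m/n$. For each selected path $Q_{ab}$ between distinct hubs, add a column with unit vector $\xi_{ab}$, and add the row

$$\xi_{ab}-\xi_{a'b}-Q_{aa'}. \tag{3}$$

Here $a'$ is the next hub after $a$ on $Q_{ab}$, and $\xi_{bb}=0$. Paths are restricted to the columns of the submatrix. In each path occurring in an original row, replace the part between its first hub $a$ and last hub $b$, if there is such a part, by $\xi_{ab}$.

Sums of rows (3) give the vectors $\xi_{ab}-Q_{ab}$, so row operations undo these replacements. The rows (3) are unitriangular in the new columns. Therefore the absolute value of the determinant is unchanged.

Along a given path, the expected number of arcs up to the next hub is at most $1/p$. The expected number of new rows is at most $p^2n^2=m$. The expected sum of the absolute values of all entries is thus at most

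$$m(4/p+3)+m(1/p+2)\le10m/p.$$

By Markov's inequality, some choice of hubs gives at most $4m$ rows in all and a sum at most $30m/p$. The determinant is bounded by the product of the $\ell_1$-norms of the rows. Fill up this product with ones to $4m$ factors and use the inequality of the means. The resulting bound is $(9/p)^{4m}=(81n^2/m)^{2m}$, and Lemma 1 applies. (Q.E.D.)

## REMOVAL OF TIES

It is convenient to construct examples with many ties and to remove the ties afterwards.

When supply-equivalence is under discussion, a *test* is a feasible uncapacitated problem (1) with integral $a$, and its *solutions* are its basic feasible flows. When path-equivalence is under discussion, a test is a pair of nodes, and its solutions are the paths from the first to the second. In either case a test has finitely many solutions, all integral.

A vector $f$ is *visible* at $d$ if some test has exactly two $d$-optimal solutions and $f$ is their difference.

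**Lemma 3.** Let $F$ be a set of vectors visible at $d$, let $g,h$ be vectors, and let $K>0$. Suppose that

(i) every real vector $d'$ orthogonal to $F$ satisfies $g\cdot d'=K\,h\cdot d'$;

(ii) $h=x'-x$, where $x$ is the only $d$-optimal solution of some test and $x'$ is another solution of it.

Then there are nondegenerate cost vectors $d^*$, arbitrarily near $d$, such that every $d'$ equivalent to $d^*$ satisfies

$$g\cdot d'\ge K\,h\cdot d'>0. \tag{4}$$

*Proof.* By (i), $g-Kh$ lies in the span of $F$. The negative of a visible vector is visible. Hence $g-Kh=\sum\lambda_if_i$ with linearly independent visible vectors $f_i$ and with $\lambda_i>0$.

Choose $v$ with $f_i\cdot v=1$ for all $i$. For small $\varepsilon>0$, take a nondegenerate $d^*$ so near $d+\varepsilon v$ that all $f_i\cdot d^*>0$. In the test belonging to $f_i$, the only $d^*$-optimal solution is the cheaper of the two that were tied. It is also the only $d'$-optimal solution, so $f_i\cdot d'>0$. In the same way (ii) gives $h\cdot d'>0$. (Q.E.D.)

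## THE HITCHCOCK PROBLEM

Without capacities, we can test the sign of a cycle when it is induced, that is, when it has no chord. We therefore need a network in which almost all arcs lie on long induced cycles, with signs that we can prescribe.

A matching is *induced* if no further arc joins two of its nodes. The next lemma and its proof are due to Alon, Moitra and Sudakov [8]. We give the bipartite form.

**Lemma 4.** There is a Hitchcock network with $N$ sources, $N$ sinks and $(1-o(1))N^2$ arcs whose arcs are partitioned into at most $T$ induced matchings, where $N\le T=N^{1+o(1)}$.

*Proof.* Put $C=\lfloor(\log N)^{1/8}\rfloor$ and $D=\lceil\log N/\log C\rceil$. Take two copies of $\{1,\dots,C\}^D$ as sources and sinks. Let $\mu$ be the mean of $|x-y|^2$, and join $x$ to $y$ if $\big||x-y|^2-\mu\big|\le D$. By Chebyshev's inequality, the proportion of pairs not joined is at most $C^4/D=o(1)$.

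Group the arcs according to $x+y$. There are at most $(2C)^D$ groups, and each is a matching. For arcs $xy$ and $x'y'$ of one group,

$$|x-y'|^2+|x-x'|^2=\tfrac12\big(|x-y|^2+|x'-y'|^2\big).$$

So $xy'$ or $x'y$ can be an arc only if $|x-x'|^2\le2D$. The number of integral vectors of squared length at most $2D$ is at most $e^{2D}(\sum_{j\in\mathbb Z}e^{-j^2})^D\le14^D$. Greedy colouring thus splits each group into at most $14^D$ induced matchings.

Take $T=(28C)^D$, and retain $N$ sources and $N$ sinks without lowering the density. (Q.E.D.)

Let $N=n-\lceil n/\sqrt{\log n}\rceil$. Let $R$ be the largest power of 2 not exceeding $N^2/(T\log^2N)$, and $B$ the largest power of 2 not exceeding $R/\log^2N$. Both are $n^{1-o(1)}$. We build a network $G$ in three steps.

*Blocks.* Start with the network of Lemma 4. Number its sources $1,\dots,N$, and number its sinks in random order. Give each number independently one of $R-2$ colours at random, to be shared by the source and the sink with that number. Two given nodes have the same colour with probability $O(1/R)$.

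Cut the matchings into pieces of $\lfloor R/\log N\rfloor$ arcs, discarding remainders. Discard each arc having an end whose colour occurs twice among the nodes of its piece. This happens to a given arc with probability $O(1/\log N)$. Cut what remains of each piece into *blocks* of $2B-1$ arcs, again discarding remainders. For some outcome, the blocks contain $(1-o(1))n^2$ arcs.

Retain $J$ of the blocks, where $J$ will be fixed shortly, and delete all other arcs.

*Links.* Add $\lceil n^{2/3}\rceil$ sources of one new colour and as many sinks of another. Between these nodes put distinct arcs $f_0,\dots,f_J$, called *links*. This is possible because $J\le n^{1+o(1)}$.

*Backbone.* The Beneš network [9] is a connected graph with $O(R\log R)$ nodes and edges, having $R$ inputs and $R$ outputs, in which every bijection from inputs to outputs is realized by node-disjoint paths. For each colour add a node $z$, joined to an input and an output of its own. Subdivide every edge of this graph once. The subdividing nodes are sources and the others are sinks.

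Attach to each $z$ a new source $z^*$. Join each coloured source to the node $z$ of its colour, and each coloured sink to the corresponding $z^*$. The arcs introduced in this step form the *backbone*.

The backbone is connected, contains all nodes, and has $O(n)$ arcs. Its cycles lie in the subdivided graph and are induced in $G$. Only $O(n/\log n)$ nodes have been added to the original $2N$.

Take $J$ as large as the supply of blocks and the bound of $m$ arcs allow. Since $m/n\to\infty$,

$$2BJ=(1-o(1))m. \tag{5}$$

**Lemma 5.** Take a nonempty set consisting of arcs of one block and at most one link, and prescribe a sign for each member. Then $G$ has an induced cycle containing these arcs with the prescribed signs, and otherwise only backbone arcs. Its coloured nodes have distinct colours.

*Proof.* The given arcs form an induced matching whose nodes have distinct colours. Order them cyclically and traverse each in the prescribed sense. From the node where one arc is left, go to the node $z$ of its colour. Cross the Beneš network to the node $z$ belonging to the beginning of the next arc, and proceed to that beginning. The crossings can be made disjoint, so we obtain a cycle.

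No chord joins two coloured nodes, since the matching is induced. A coloured node has only one backbone arc, and the cycle uses it. Every remaining arc is incident with a subdividing node or is of the form $z^*z$. Such an arc is used whenever that subdividing node, or $z^*$, lies on the cycle. (Q.E.D.)

**Lemma 6.** Theorem 1(b) holds.

*Proof.* Let $H$ be Sylvester's symmetric matrix of order $B$, which has entries $\pm1$ and satisfies $H^2=BI$. For $1\le j\le J$, denote the values on the arcs of block $j$ by $x_1,\dots,x_{B-1},y_1,\dots,y_B$. Denote the values on $f_{j-1}$ and $f_j$ by $x_0$ and $x_B$. Consider the equations

$$y=H(x_0,\dots,x_{B-1})^{\mathsf T},\qquad (x_1,\dots,x_B)^{\mathsf T}=Hy. \tag{6}$$

Given the first group, the second says that $x_i=Bx_{i-1}$ for $1\le i\le B$. Thus the equations of all blocks have exactly one solution for each value on $f_0$, and the value on $f_J$ is $K=B^{BJ}$ times that value.

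Each single equation has coefficients $\pm1$ and involves at most one link. By Lemma 5, it expresses the vanishing of the cost of an induced cycle, provided the backbone has cost zero. Let $F$ consist of these cycles and all cycles of the backbone. Let $h$ and $g$ be the cycles given by Lemma 5 for $\{f_0\}$ and $\{f_J\}$, with positive sign.

Suppose $d'$ is orthogonal to $F$. Subtracting a potential difference makes it zero on the backbone and changes the cost of no cycle. It then satisfies (6). This proves (i) of Lemma 3.

Let $d^0$ be zero on the backbone and, elsewhere, the solution of (6) with value 1 on $f_0$. Obtain $d$ by adding a large constant $\Lambda$ to every entry. With each cycle in $F\cup\{h\}$ associate the test having supply 1 at its sources, demand 1 at its sinks, and zero elsewhere.

For large $\Lambda$, an optimal solution minimizes the sum of all arc flows. It is therefore a matching of the supply nodes to the demand nodes by single arcs. Since the cycle is induced, there are exactly two such matchings, and their difference is the cycle. They are tied for the cycles of $F$, while $h\cdot d=1$. So $F$ is visible and (ii) holds.

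For an integral $d'$, inequality (4) gives $g\cdot d'\ge K$. By (5), some entry of $d'$ is at least

$$K/(2n)=n^{(1/2-o(1))m}.$$

Finally, identify source $i$ with sink $i$ for $1\le i\le N$. The result is a directed network with at most $n$ nodes and the same arcs. Because of the distinct colours, it has no loops, and none of our cycles contains two identified nodes. The argument about the tests is unchanged, and (i) is a statement about the same vectors. The same bound follows. (Q.E.D.)

## SHORTEST PATHS WITH A LARGE DETERMINANT

Unique shortest paths cannot be routed as freely as these cycles, because two of them never separate and meet again. We find a substitute for $H$ in two steps. The first gives a matrix of paths with a large determinant. The second converts a large determinant into a large ratio.

The paths in the next lemma are modelled on the digital segments of [10]. The use of the first two traces follows [11], and was applied to shortest paths in [12].

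**Lemma 7.** For every large $q$ there is an acyclic network $\Gamma_q$ with $O(q^3)$ nodes and arcs, and with positive lengths, having these properties. Each arc is the only path between its ends. There are $r=\Theta(q^3)$ unique shortest paths and $r$ arcs whose incidence matrix $A$ satisfies $|\det A|\ge r^{r/7}$.

*Proof.* The nodes are $(j,y)$ with $0\le j\le2q$ and $y\in(\mathbb Z/(q+1))^2$. Put $i(j)=1$ for odd $j$ and $i(j)=2$ for even $j$. Choose $\varepsilon_1,\dots,\varepsilon_{2q}$ independently and uniformly in $(0,1)$.

From $(j-1,y)$ draw an arc of length 1 to $(j,y)$, and a *shifting* arc of length $1+\varepsilon_j$ to $(j,y+e_{i(j)})$. The number of arcs is $E=4q(q+1)^2$.

Define a random path $Q$ with $L=2q$ arcs as follows. Choose its first node $(0,y)$ uniformly, choose independent uniform thresholds $\theta_1,\theta_2\in(0,1)$, and shift at step $j$ exactly when $\varepsilon_j<\theta_{i(j)}$. The ends of $Q$ determine the number of shifts in each direction, and $Q$ makes them at the cheapest steps. The $\varepsilon_j$ are almost surely distinct, and $Q$ is then a unique shortest path.

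Let $Q'$ be a second such path, chosen independently in the same network. If $Q$ and $Q'$ share their arcs at steps $j$ and $j+l-1$, they share all $l$ arcs from the one to the other. For this they must meet in layer $j-1$, which has probability $(q+1)^{-2}$ whatever the thresholds and lengths. Moreover, none of the $l$ numbers $\varepsilon$ concerned may lie between the two thresholds of its direction.

The probability that none of $k$ uniform numbers separates two further ones is $2/(k+2)$. Each direction occurs at least $(l-1)/2$ times. Averaging over the $\varepsilon_j$ as well, we find

$$\mathbf E\,(Q\cdot Q')^2\le\frac{2L}{(q+1)^2}\sum_{l\ge1}\frac{16}{(l+3)^2}\le\frac{22L^2}{E}. \tag{7}$$

Fix distinct $\varepsilon_j$ for which the final bound in (7) holds. The positive semidefinite matrix $W=\mathbf E\,QQ^{\mathsf T}$ has $\operatorname{tr}W=L$ and $\operatorname{tr}W^2\le22L^2/E$.

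Let $r$ be the number of its eigenvalues that are at least $L/(2E)$. Their sum is at least $L/2$, so Cauchy's inequality gives $r\ge E/88$. The principal minors of order $r$ have sum at least $(L/2E)^r$. One of them is therefore at least $2^{-E}(L/2E)^r$.

Let $A$ be the incidence matrix of $r$ independent random paths with the arcs indexing this minor. Expansion of the determinant shows that $\mathbf E(\det A)^2$ is $r!$ times the minor. Hence some choice gives

$$(\det A)^2\ge r!\,2^{-88r}(L/2E)^r\ge(c_0q)^r$$

with an absolute constant $c_0>0$. Since $r=\Theta(q^3)$, the assertion follows. (Q.E.D.)

An equation $\xi+\eta=\zeta$ between real unknowns, not necessarily distinct, will be called *short*. Short equations also express subtraction, vanishing and equality. An equation $\eta=A\xi$ between two $r$-tuples of unknowns will be called *long*.

In the next proof a random perturbation is used to make minors coprime; compare [13]. The economical evaluation of a linear form is in the manner of Yao [14].

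**Lemma 8.** For large $q$ there is a system with $O(r^3)$ unknowns, $O(r^3)$ short equations and $r^2$ long equations, having these properties. Two of its unknowns $\alpha,\omega$ satisfy $\omega=K_0\alpha$ in every solution, where $K_0\ge r^{r^3/8}$ is fixed. Some solution has $\alpha=1$.

*Proof.* Put $k=r^2$ and $M=A^k$. The entries of $M$ are at most $r^k$. We alter rows $1,\dots,r-1$ in turn, adding to each an integral vector $\delta$ with entries in $[-r^6,r^6]$. We claim this can be done so that $|\det M|$ never decreases and, after step $i$, the first $i$ rows are independent modulo every prime.

Throughout, all minors are at most $2^{r^4}$ in absolute value. A nonzero minor thus has at most $r^4$ prime divisors.

At step $i$ choose $\delta$ uniformly. Call a prime $p$ *bad* if the first $i$ rows are then dependent modulo $p$. A vector in the span of the first $i-1$ rows modulo $p$ is determined by a suitable set of $i-1\le r-2$ coordinates. Given these coordinates of $\delta$, badness prescribes the residues of at least two others. Hence

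$$\Pr(p\text{ is bad})\le(1/p+r^{-6})^2. \tag{8}$$

Since $\sum_p p^{-2}<0.46$, the probability of a bad prime $p\le r^5$ is at most $0.46+O(1/r)$.

For larger primes, choose $i-1$ columns on which the first $i-1$ rows have a minor $D_0\ne0$, with $D_0=1$ if $i=1$. Choose two more columns $j_1,j_2$. Let $D_1,D_2$ be the minors of the first $i$ rows obtained by adjoining $j_1$ and $j_2$ respectively. A bad prime divides both. Each $D_t$ is affine in $\delta_{j_t}$ with coefficient $\pm D_0$, and $D_1$ does not depend on $\delta_{j_2}$. There are three possibilities to consider.

* A prime $p>r^5$ dividing $D_0$ is bad. By (8), this has probability $O(1/r)$.
* $D_1=0$. This has probability at most $r^{-6}$.
* $D_1\ne0$, and a prime $p>r^5$ not dividing $D_0$ is bad. Fix all entries of $\delta$ except $\delta_{j_2}$. At most $r^4$ such primes divide $D_1$, and each divides $D_2$ with probability at most $2r^{-5}$. The total is $O(1/r)$.

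So the probability that any prime is bad is less than $1/2$. On the other hand, $\det M$ is affine in $\delta$, and at least one of $\delta,-\delta$ does not decrease its absolute value. This event has probability at least $1/2$, and the claim follows.

Let $M'$ be the final matrix and $x$ the vector of cofactors of its last row. The entries of $x$ have greatest common divisor 1. The vectors annihilated by the first $r-1$ rows are exactly the multiples of $x$. Expanding along the last row, we find an index $l$ with

$$K_0=|x_l|\ge|\det A|^k/r^{k+1}\ge r^{r^3/8}.$$

Choose an integral $u$ with $u\cdot x=1$. Then $u-x/|x|^2$ is a real combination of the first $r-1$ rows of $M'$. Subtracting from $u$ the combination formed with the integral parts of the coefficients, we may suppose that all $|u_i|<r^{k+2}$.

The system states that the first $r-1$ entries of $M'\xi$ vanish, that $\alpha=u\cdot\xi$, and that $\omega=\operatorname{sign}(x_l)\,\xi_l$. In its solutions $\alpha$ is arbitrary, $\xi=\alpha x$, and $\omega=K_0\alpha$.

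It remains to count equations. The vector $A^k\xi$ takes $k$ long equations. The vector $(M'-A^k)\xi$ takes $O(r^2\log r)$ short equations, by doubling and adding.

To form $u\cdot\xi$, write the $|u_i|$ in base $r$. One digit position, with digits $t_i$, contributes

$$\sum_i t_i(\pm\xi_i)=\sum_{t=1}^{r-1}\ \sum_{i:\,t_i\ge t}(\pm\xi_i).$$

The inner sums are nested, so this takes $O(r)$ short equations. Horner's rule combines the $k+2$ positions with $O(\log r)$ equations each. The total is $O(r^3)$. (Q.E.D.)

## A MULTIPLYING NETWORK

A *triangle* consists of nodes $o,a,b$ and arcs $oa,ab,ob$. Its *value* under a vector $w$ is $w_{oa}+w_{ab}-w_{ob}$. We transfer values by means of tied quadrilaterals, as is done for undirected metrics in [15].

**Lemma 9.** There are constants $c>0$ and $s_0\ge2$ such that for every integer $s\ge s_0$ there are a number $K_0\ge s^{cs}$ and an acyclic network $U$, with at most $s$ nodes and at most $s$ arcs, as follows.

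(i) $U$ contains two disjoint triangles, the *input* and the *output*. No other arc enters a node of either.

(ii) $U$ has nonnegative lengths $w$. In both triangles $w_{oa}=w_{ob}=0$, and their values are 1 and $K_0$ respectively.

(iii) Certain designated pairs of nodes have exactly two $w$-shortest paths. Under any real vector giving equal length to the two paths of every designated pair, the value of the output is $K_0$ times that of the input.

*Proof.* By a *relation* we mean an acyclic network $\Gamma$, nonempty directed paths $Q_1,\dots,Q_l$ in it, and distinct variables $\xi_1,\dots,\xi_l$. The relation is *satisfied* if $\xi_i=w\cdot Q_i$ for all $i$, for some real $w$. It is *strongly satisfied* if $w$ can be taken positive, with every $Q_i$ a unique shortest path.

An addition $\xi+\eta=\zeta$ of distinct variables is a relation on a path of two arcs. Every positive solution satisfies it strongly.

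We first translate the system of Lemma 8 into relations. Represent each unknown as a difference $\xi^+-\xi^-$ of two variables. Give each of its occurrences in an equation a fresh pair $\eta^+,\eta^-$, connected with the first pair by

$$\xi^++\eta^-=\zeta,\qquad \xi^-+\eta^+=\zeta,$$

where $\zeta$ is another fresh variable. A short equation becomes one addition of plus variables and one of minus variables.

A long equation becomes two relations on $\Gamma_q$, whose paths are all single arcs and the $r$ paths of Lemma 7. In the first, the $r$ chosen arcs and the $r$ paths receive the plus variables. In the second they receive the minus variables. Each remaining arc receives a fresh variable common to both relations.

Finally, introduce two variables by the additions $\alpha^-+\xi_{\rm in}=\alpha^+$ and $\omega^-+\xi_{\rm out}=\omega^+$.

If all relations are satisfied, the differences solve the system. Hence $\xi_{\rm out}=K_0\xi_{\rm in}$.

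Conversely, take the solution with $\alpha=1$ and a large $\Lambda$. Give the minus variable of each unknown the value $\Lambda$, and those of each short equation the values $\Lambda,\Lambda,2\Lambda$. In the second relation of each long equation, use $\Lambda$ times the lengths of Lemma 7. This determines all other variables. For large $\Lambda$, all relations are strongly satisfied, with $\xi_{\rm in}=1$.

Now we construct $U$. Take a triangle for each variable. For each relation take a copy of its network $\Gamma$ and a node $z$ with arcs to all nodes of the copy. If $Q_i$ leads from $u$ to $v$, draw arcs $oz$, $au$, $bv$ from the triangle of $\xi_i$.

Give each arc $ab$ the value of its variable as length. Give the copies their positive lengths, and all other arcs length zero. A path from the triangle of $\xi_i$ into the copy of $\Gamma$ must use one of the three arcs just drawn. So the pairs $(o,u)$, $(o,v)$, $(a,v)$ have exactly two shortest paths each, namely

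$$oau,\ ozu;\qquad obv,\ ozv;\qquad abv,\ au+Q_i. \tag{9}$$

We designate these pairs. If a real vector $d'$ ties the three pairs of paths in (9), then

$$d'_{oa}+d'_{ab}-d'_{ob}=d'_{zu}+d'\cdot Q_i-d'_{zv}=w'\cdot Q_i,$$

where $w'_{xy}=d'_{zx}+d'_{xy}-d'_{zy}$ on the arcs $xy$ of the copy. Hence the values of the triangles satisfy all relations, and (iii) follows.

The network has $O(r^3)$ nodes and arcs, and $r^3=\Theta(q^9)$. Taking $q$ to be the integral part of a small constant times $s^{1/9}$ gives the stated bounds. (Q.E.D.)

## SUPERPOSITION AND THE PROOF OF THEOREM 2

We join many copies of $U$ in series and let them share nodes. They are kept from interfering by being drawn in different directions under a convex cost. Separating shortest paths by their directions is an idea used for distance preservers in [16]. Here neighbouring directions must also communicate, and they do so through a triangle on their common boundary.

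Let $S,Y$ be positive integers. Take triangles $\Pi(\sigma,y)$ for $0\le\sigma\le S$ and $1\le y\le Y$. Arrange them in a sequence by increasing $y$, with $\sigma$ increasing for odd $y$ and decreasing for even $y$.

Between each two consecutive triangles put a copy of $U$, having the earlier as input and the later as output. Give the copy the index

* $(\sigma,y)$ if it joins $\Pi(\sigma,y)$ and $\Pi(\sigma+1,y)$;
* $(S,y)$ if it joins $\Pi(S,y)$ and $\Pi(S,y+1)$;
* $(-1,y)$ if it joins $\Pi(0,y)$ and $\Pi(0,y+1)$.

Scale the lengths $w$ of the copies so that the successive triangles have values $1,K_0,K_0^2,\dots$. The last value is

$$K=K_0^{(S+1)Y-1}. \tag{10}$$

Each node is now given a *type* and a *position*. Each type has a *level*.

The nodes of $U$ outside its input and output are types. They receive distinct even levels in $[8,2s+8]$, increasing along arcs. In copy $(\sigma,y)$, such a node of level $t$ has position $y+(\sigma+\frac12)t$.

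There are six more types $o_\epsilon,a_\epsilon,b_\epsilon$ $(\epsilon=0,1)$, of levels $0,1,2$ respectively. The triangle $\Pi(\sigma,y)$ uses those with $\epsilon\equiv\sigma\pmod2$, and its node of level $t$ has position $y+\sigma t$.

Identify nodes of equal type and position, and call the result $G$. Every arc raises the level, so $G$ is acyclic. Positions are integers in an interval of length $O(Y+sS)$. Thus $G$ has $O(sY+s^2S)$ nodes and at most $s(S+1)Y$ arcs.

For an arc, let $\Delta t$ and $\Delta y$ be the increases of level and position, and call $\Delta y/\Delta t$ its *slope*. Let $G_\sigma$ consist of the arcs with slope in $[\sigma,\sigma+1]$.

**Lemma 10.** The identification creates no parallel arcs. For $-1\le\sigma\le S$, the network $G_\sigma$ is a node-disjoint union of the copies of $U$ with first index $\sigma$ and possibly some isolated triangles.

*Proof.* The arcs of $\Pi(\sigma,y)$ have slope $\sigma$. In copy $(\sigma,y)$, the arcs not meeting the input or output have slope $\sigma+\frac12$.

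A node of the input or output, of level $t$, has position within 2 of $y+(\sigma+\frac12)t$. An arc from it to the rest of the copy has $\Delta t\ge6$, and hence slope within $\frac13$ of $\sigma+\frac12$. So $G_\sigma$ consists of the copies with first index $\sigma$ and the triangles with first index $\sigma$ or $\sigma+1$.

These triangles are disjoint. Different first indices give different types, and different $y$ with the same first index give different positions. The remaining parts of the copies are likewise separated by position. Each triangle belongs to at most one copy with first index $\sigma$. This proves the second assertion. The first follows, because parallel arcs would have the same slope. (Q.E.D.)

For an integer $\sigma$ put $\ell_\sigma=(2\sigma+1)\Delta y-\sigma(\sigma+1)\Delta t$. Give each arc the cost

$$d=\Lambda^2\Delta t+\Lambda\max_\sigma\ell_\sigma+w, \tag{11}$$

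where $\Lambda$ is sufficiently large. These costs are positive.

**Lemma 11.** Suppose $G_\sigma$ has a directed path from $u$ to $v$. Then the $d$-shortest paths from $u$ to $v$ in $G$ are exactly the $w$-shortest directed paths from $u$ to $v$ in $G_\sigma$. This remains true when $G$ is regarded as undirected.

*Proof.* For large $\Lambda$, the three terms of (11) are minimized in succession. The first is least precisely on paths that use no arc backwards.

On these paths the sum of $\ell_\sigma$ depends only on $u$ and $v$. Since $\ell_\sigma-\ell_{\sigma-1}=2(\Delta y-\sigma\Delta t)$, the maximum in (11) is attained at $\sigma$ exactly for the arcs of $G_\sigma$. Thus the second term is least precisely on the paths of $G_\sigma$. Among them the third term decides. (Q.E.D.)

**Lemma 12.** Theorem 2(b) and (c) hold.

*Proof.* Let $F$ consist of the differences of the two paths of each designated pair in each copy. By Lemmas 10 and 11, these are visible at $d$, in both the directed and the undirected network.

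Let $h$ and $g$ be the vectors $oa+ab-ob$ of the first and last triangle. Condition (i) of Lemma 3 follows from Lemma 9, with $K$ given by (10). Condition (ii) holds because the arc $ob$ of the first triangle is a unique shortest path.

We obtain a nondegenerate $d^*$ such that every path-equivalent $d'$ satisfies

$$2\max d'\ge g\cdot d'\ge K\,h\cdot d'>0. \tag{12}$$

If $d'$ is integral, then $\max d'\ge K/2$.

For (c), make the following addition before applying Lemma 3. Let $o,a,b$ be the nodes of the first triangle, all of which have position 1. Add nodes $p,p'$ of new types, at level 3 and position 1, and arcs with

$$w_{ap}=\tfrac12,\qquad w_{bp'}=0,\qquad w_{pp'}=w_{p'p}=\tfrac14.$$

In the undirected case the last two arcs are a single edge. Define costs by (11), and count $pp'$ and $p'p$, which have $\Delta t=\Delta y=0$, in every $G_\sigma$. The proof of Lemma 11 still applies, and no directed path between old nodes visits $p$ or $p'$.

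The unique shortest path from $a$ to $p'$ is $app'$, and that from $o$ to $p$ is $obp'p$. This persists for $d^*$ near $d$. Comparing them with $abp'$ and $oap$, we find

$$d'_{ap}+d'_{pp'}<d'_{ab}+d'_{bp'},\qquad d'_{ob}+d'_{bp'}+d'_{p'p}<d'_{oa}+d'_{ap}.$$

The sum of these inequalities gives $2\min d'\le d'_{pp'}+d'_{p'p}<h\cdot d'$. By (12), $\max d'/\min d'>K$.

It remains to choose the parameters. With a small constant $\delta>0$, put

$$s=\max\{s_0,\lfloor\delta n/\sqrt m\rfloor\},\qquad S=\lceil\delta m/n\rceil,\qquad Y=\lfloor\delta n/s\rfloor.$$

For large $n$ we have $\delta n/2\le sY\le\delta n$ and $S\le2m/n$. Also

$$s^2S\le\max\{s_0^2(\delta n+1),\,2\delta^2n\}.$$

So for sufficiently small $\delta$ the networks have at most $n$ nodes and $m$ arcs, including the addition. Finally, by (10),

$$\log K\ge c\,sSY\log s\ge\tfrac12c\delta^2m\log s=\Omega\big(m\log(2n^2/m)\big).$$

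(Q.E.D.)

## CONCLUSIONS

Integral costs lose no generality, but the worst-case number of digits they need is at least proportional to the number of arcs. Consequently no rounding procedure of the Frank–Tardos kind, however long it runs, can guarantee $o(m\log n)$ digits for transportation problems in the range of Theorem 1(b).

The theorems also have geometric consequences. The supports of the optimal flows of a nondegenerate $n\times n$ Hitchcock problem form a regular triangulation of the product of two $(n-1)$-simplices, with the costs as heights [17]. By Theorem 1, integral heights of size $n^{(1/2+o(1))n^2}$ always suffice for such a triangulation, and are sometimes necessary.

For several commodities, the cuts in the feasibility criterion are replaced by metrics [18], and hence by the extreme rays of the cone of semimetrics on $n$ points. Write each ray with coprime integral entries. *The largest entry that occurs is then $2^{\Theta(n^2)}$.* The upper bound $3^{n^2/4}$ is Hadamard's inequality applied to the triangle inequalities.

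For the lower bound, complete the undirected network of Theorem 2(c), with $m=n^2$, by expensive edges. Let $d$ be its cost vector and $\rho$ its distance function. Write $\rho$ as a positive combination of at most $n^2$ such integral rays, and let $\rho'$ be their unweighted sum. Then $\rho'$ is positive and has the same tight triangle inequalities as $\rho$. Put $d'=\rho'$ on the edges where $d=\rho$, and $d'=\rho'+1$ elsewhere. A path has $d'$-length equal to the $\rho'$-distance of its ends exactly when it is $d$-shortest, and otherwise it is longer. So $d'$ is integral and path-equivalent to $d$, and one of the rays has an entry $2^{\Omega(n^2)}$.

Our lower bounds concern a single replacement of the costs, on the same network, valid for all supplies or all pairs of nodes. They do not bound the running time of methods that round anew for each problem. We have not determined the constant in the exponent of Theorem 2, nor whether integers as small as those of Theorem 1(a) can be found in polynomial time.
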